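# A Komlós–Major–Tusnády Theorem for the Product-Limit Estimator Under Random Left-Truncation and Arbitrarily Dependent Lifetimes

Claude

*Autonomous unpublished manuscript*

*Strong approximations of the product-limit estimator for truncated data have been obtained under independence or mixing, at rates far from the Komlós–Major–Tusnády rate. In this article the truncation variables are i.i.d. and independent of the $N$ lifetimes, but the lifetimes may have any joint distribution. When the probabilities of being observed are bounded away from zero, the product-limit process equals the empirical process of the untruncated sample plus a scaled and time-changed Wiener process, with uniform error $O(N^{-1/2}\log N)$. The Wiener process is independent of the lifetimes, and the rate cannot be improved in general. Under the same lower bound, we obtain the optimal Gaussian approximation for i.i.d. continuous lifetimes. A companion approximation, centered at a weighted empirical distribution, needs no lower bound. It has the same rate for stationary ergodic lifetimes under Woodroofe's integrability condition. Applications to kernel density estimators are given.*

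**Keywords** Dependent data; Integrated square error; Product-limit estimator; Strong Gaussian approximation; Strong uniform consistency; Truncated data.

**Mathematics Subject Classification** 60F17; 62G07; 62G20.

## 1. Introduction and Preliminaries

In prevalent cohort studies and in astronomical surveys, a lifetime is recorded only when it exceeds a random threshold. The lifetimes are often dependent, and little may be known about their dependence. An estimator of their distribution then has two sources of error: the variability of the lifetimes, and the loss of some of them. This article separates the two.

Let $\mathbf X_1,\dots,\mathbf X_N$ be the lifetimes, with empirical distribution function (d.f.) $F_N$. Let $\mathbf T_1,\dots,\mathbf T_N$ be i.i.d. truncation variables with d.f. $G$, independent of the lifetimes. The $i$th pair is observed when $\xi_i=I(\mathbf T_i\le \mathbf X_i)$ equals one. Denote the observed pairs by $(X_1,T_1),\dots,(X_n,T_n)$, and the empirical d.f. of $X_1,\dots,X_n$ by $F_n^*$. For a d.f. $\Phi$, write $\bar\Phi=1-\Phi$, and let $a_\Phi$ and $b_\Phi$ be the endpoints of its support.

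The product-limit (PL) estimator of Lynden-Bell (1971) is

$$\widehat F_n(t)=1-\prod_{x\le t}\Big(1-\frac{\#\{i:X_i=x\}}{\#\{i:T_i\le x\le X_i\}}\Big),\tag{1.1}$$

where $x$ runs over the distinct observed lifetimes. If $G$ were known, one could instead use the weighted empirical d.f. familiar from biased sampling (see Vardi, 1985),

$$\widetilde F_n(t)=\sum_{i=1}^n p_iI(X_i\le t),\qquad p_i=\frac1{\nu G(X_i)},\qquad \nu=\sum_{i=1}^n\frac1{G(X_i)}.\tag{1.2}$$

Let $\mathbf X$ denote the sequence of lifetimes, and let $\mathcal X$ be the $\sigma$-field generated by $\mathbf X$ and the $\xi_i$. Given $\mathcal X$, the variables $T_1,\dots,T_n$ are independent, with

$$P(T_i\le t\mid\mathcal X)=G(t\wedge X_i)/G(X_i).\tag{1.3}$$

This remains true if sampling continues until a prescribed number $n$ of pairs has been observed.

For complete i.i.d. samples, Komlós et al. (1975), hereafter KMT, approximated the empirical process by Brownian bridges at the optimal rate $n^{-1/2}\log n$. Silverman (1978) deduced that $nh_n/\log n\to\infty$ suffices for strong uniform consistency of kernel density estimators. Burke et al. (1988) and Major and Rejtő (1988) extended the KMT theory to censored data.

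Truncation is harder, because (1.1) involves the empirical processes of both coordinates of a dependent pair. For i.i.d. lifetimes with d.f. $F$, Woodroofe (1985) proved weak convergence when $\int dF/G<\infty$; see also Stute and Wang (2008). Stute (1993) obtained an almost sure linear representation under the stronger condition $\int dF/G^2<\infty$. The best Gaussian approximations of the PL process known to us are those of Tse (2000). Their rates on fixed intervals are $N^{-1/6}\log N$ for a sequence of Wiener processes and $N^{-1/8}(\log N)^{3/2}$ for a two-parameter process. The general coupling of Rio (1994) has, in the plane, an error of order $N^{-1/4}$ up to logarithms.

For strongly mixing lifetimes, Sun and Zhou (2001) studied the PL estimator and its kernel smoothing. Bolbolian Ghalibaf et al. (2010) stated a Gaussian approximation at the rate $(\log n)^{-\lambda}$. Fakoor and Jomhoori (2011) applied it to uniform consistency and integrated square error, and remarked that they could not reach Silverman's bandwidth condition.

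We show that the error due to truncation has a Gaussian approximation at the KMT rate, whatever the dependence. The proof rests on a coupling of the risk sets. Given $\mathcal X$, and read from right to left, they form a death process with prescribed immigration times. The Markov view of truncation is due to Keiding and Gill (1990). The passage from a jump process to a Gaussian process through an intermediate diffusion is due to Kurtz (1978). Here the mean reversion of the death process makes that passage uniform over all configurations of lifetimes.

**Assumptions.**

1. The $\mathbf T_i$ are i.i.d. with d.f. $G$ and are independent of the lifetimes.
2. For some constant $g>0$, $G(\mathbf X_i)\ge g$ a.s. for all $i$.
3. The lifetimes form a stationary ergodic sequence with marginal d.f. $F$.
4. The kernel $K$ is a probability density of bounded variation that vanishes outside $(-1,1)$.

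Assumption (1) is in force throughout. The others are used only where stated. For lifetimes with a common d.f. $F$, Assumption (2) follows from the usual condition $a_G<a_F$.

The probability space is taken to carry auxiliary independent uniform variables. As in the Brownian bridge theorem of KMT, the approximating Wiener processes depend on the sample size; no two-parameter approximation is claimed. The letters $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the supremum norm on the real line.

Section 2 gives the approximations and their consequences for density estimation. The longer proofs are in the Appendix.

## 2. Asymptotic Behaviors

We begin with the Gaussian processes. Let $W$ be a Wiener process, and let $\Phi$ be a d.f. such that $G$ is bounded away from zero $\Phi$-a.e. Put

$$m_\Phi(v)=\int I(G(x)>v)\,d\Phi(x),\qquad M_\Phi(u)=\int_u^1\frac{\sqrt{m_\Phi(v)}}{v}\,dW(v),$$

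$$Z_\Phi(t)=\bar\Phi(t)\int_{(-\infty,t]}M_\Phi(G(x))\,d\frac1{\bar\Phi(x)},\qquad
V_\Phi(t)=\int_{(-\infty,t]}\Big(\frac1{G(x)}-1\Big)d\frac1{\bar\Phi(x)}.\tag{2.1}$$

A product containing the factor $\bar\Phi(t)=0$ is taken to be zero.

The first theorem imposes no condition on the lifetimes or on $G$.

**Theorem 2.1.** *There is a Wiener process $W$, independent of $\mathcal X$, such that whenever $n\ge1$ and $\log(3n)\le L\le c/\max_ip_i$,*

$$P\Big(\big\|\widehat F_n-\widetilde F_n-\nu^{-1/2}Z_{\widetilde F_n}\big\|>CL\sum_{i=1}^np_i^2\ \Big|\ \mathcal X\Big)\le Ce^{-L}.\tag{2.2}$$

*With $\max_ip_i$ in place of $\sum_ip_i^2$, the inequality holds for every $L\ge\log(3n)$.*

*Proof.* See the Appendix.

The quantity $1/\sum p_i^2$ is the effective sample size of the weights. Under Woodroofe's condition it is of order $n$, even when $a_G=a_F$.

**Corollary 2.1.** *If Assumption (3) holds and $\int dF/G<\infty$, then*

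$$\big\|\widehat F_n-\widetilde F_n-\nu^{-1/2}Z_{\widetilde F_n}\big\|=O(n^{-1}\log n)\quad a.s.$$

*Proof.* The sequence $(\mathbf X_i,\mathbf T_i)$ is ergodic. Hence, almost surely, $n/N\to\int G\,dF>0$, $\nu/N\to1$ and $N\sum p_i^2\to\int dF/G$. In particular $\max p_i=O(N^{-1/2})$. Apply (2.2) with $L=3\log N$ and the Borel–Cantelli lemma. $\square$

The next theorem compares the PL estimator with the empirical d.f. that would have been available without truncation.

**Theorem 2.2.** *Suppose that Assumption (2) holds. There is a Wiener process $B$, independent of the lifetimes, such that*

$$\Gamma_N(t)=\bar F_N(t)\,B\big(V_{F_N}(t)\big)$$

*satisfies, for every $L\ge\log(3N)$,*

$$P\Big(\big\|\sqrt N(\widehat F_n-F_N)-\Gamma_N\big\|>\frac{CL}{g\sqrt N}\ \Big|\ \mathbf X\Big)\le Ce^{-L}.\tag{2.3}$$

*In particular, the error is $O(N^{-1/2}\log N)$ a.s.*

*Proof.* See the Appendix.

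**Remark 2.1.** The lifetimes in Theorem 2.2 may be nonstationary, long-range dependent, tied or deterministic. Since $V_{F_N}\le(1/\bar F_N-1)/g$, we have $\|\Gamma_N\|\le\sup_v|B(v)|/(1+gv)$. Therefore $\|\widehat F_n-F_N\|=O_p(N^{-1/2})$. Every weak limit theorem for $F_N-F$ with a norming of smaller order than $\sqrt N$, such as that of Dehling and Taqqu (1989) for long memory, thus holds unchanged for $\widehat F_n-F$.

Now let $n$ be prescribed. For a d.f. $F$ with $G\ge g$ $F$-a.e., put

$$\gamma=\int G\,dF,\quad dF^*=\gamma^{-1}G\,dF,\quad \alpha_n^*=\sqrt n(F_n^*-F^*),\quad \phi_t(x)=I(x\le t)-F(t).$$

In the following version the Gaussian term has a nonrandom covariance.

**Theorem 2.3.** *Suppose that Assumption (2) holds. Let $b=\infty$, or let $b$ be a number with $G(b)=1$, and put*

$$d_n=\sup_{t\le b}\bigg|\Big(\sum_{i=1}^n\frac{I(X_i>t)}{G(X_i)}\Big)^{1/2}-\Big(\frac{n\bar F(t)}\gamma\Big)^{1/2}\bigg|.$$

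*There is a Wiener process $W$, independent of $\mathcal X$, such that for every $L\ge\log(3n)$, with conditional probability at least $1-Ce^{-L}$ given $\mathcal X$,*

$$\sup_{t\le b}\Big|\sqrt n\big(\widehat F_n(t)-F(t)\big)-\gamma\int\frac{\phi_t}{G}\,d\alpha_n^*-\sqrt\gamma\,Z_F(t)\Big|\le\frac{C}{\sqrt n}\Big(\frac Lg+d_n^2\Big).\tag{2.4}$$

*Proof.* See the Appendix.

**Remark 2.2.** The function $\phi_t/\max(G,g)$ has total variation at most $C/g$. By integration by parts, the integral in (2.4) is a linear function of $\alpha_n^*$ with norm at most $C/g$. In the same way, $d_n=O(\|\alpha_n^*\|)$ if $b_G\le b<b_F$. For such $b$, and when $\|\alpha_n^*\|=O(\sqrt{\log n})$ a.s., any Gaussian approximation of $\alpha_n^*$ therefore passes to the PL process on $(-\infty,b]$. The additional error is only $O(n^{-1/2}\log n)$.

For independent data we obtain the full analogue of the KMT theorem.

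**Corollary 2.2.** *Let the lifetimes be i.i.d. with continuous d.f. $F$, let Assumption (2) hold, and let $n$ be prescribed. There is a Wiener process $B$ such that, for every $L\ge\log(3n)$,*

$$P\bigg(\sup_t\Big|\sqrt n\big(\widehat F_n(t)-F(t)\big)-\bar F(t)B\Big(\gamma\int_{-\infty}^t\frac{dF}{G\bar F^2}\Big)\Big|>\frac{CL}{g\sqrt n}\bigg)\le Ce^{-L}.\tag{2.5}$$

*Proof.* See the Appendix.

**Remark 2.3.** The Gaussian process in (2.5) is Woodroofe's limit. For independent data, the approximating process in Theorem 2.1 of Fakoor and Jomhoori (2011) has a variance that is smaller by $\bar F(t)^2\log^2\bar F(t)$, because it omits the fluctuation of the risk sets. That theorem is not used here.

The logarithmic rates above are optimal.

**Proposition 2.1.** *(a) Let Assumption (2) hold, and fix $0<\delta\le1/2$. Suppose that the lifetimes are distinct and that $G(\mathbf X_i)\le1-\delta$ for at least $\delta N$ of them. There is $c_\delta>0$ such that, for any Wiener processes $B$ independent of the lifetimes, the norm in (2.3) exceeds $c_\delta N^{-1/2}\log N$ with probability tending to one.*

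*(b) Under the conditions of Corollary 2.2, there is $c_\gamma>0$ such that, for any Wiener processes $B$, the supremum in (2.5) exceeds $c_\gamma n^{-1/2}\log n$ with probability tending to one.*

*Proof.* See the Appendix.

### 2.1. Strong Uniform Consistency

For a bandwidth $h=h_N$, put $\psi_t(x)=K((t-x)/h)$ and

$$f_n(t)=\frac1h\int\psi_t\,d\widehat F_n,\qquad f_N^\circ(t)=\frac1h\int\psi_t\,dF_N,\qquad \beta_N(t)=\frac1{h\sqrt N}\int\psi_t\,d\Gamma_N.$$

Thus $f_n$ is the kernel estimator from the truncated sample, and $f_N^\circ$ is the one from the complete sample.

For a function $\psi$, let $\bar\psi(x)$ be its $F_N$-average over $(x,\infty)$, or zero if that interval has no mass. The jump of $B\circ V_{F_N}$ at $x$ enters $\int\psi\,d\Gamma_N$ with coefficient $\bar F_N(x)\{\psi(x)-\bar\psi(x)\}$. Consequently,

$$\operatorname{Var}\Big(\int\psi\,d\Gamma_N\Bigm|\mathbf X\Big)=\int(\psi-\bar\psi)^2d\rho_N\le\frac1g\int\psi^2dF_N,\tag{2.6}$$

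where

$$d\rho_N(x)=\Big(\frac1{G(x)}-1\Big)\frac{\bar F_N(x)}{\bar F_N(x-)}\,dF_N(x).$$

The inequality holds because replacing $1/G-1$ by $1$ turns $\Gamma_N$ into an $F_N$-Brownian bridge.

**Theorem 2.4.** *Suppose that Assumptions (2) and (4) hold. Let $h_N$ be any positive bandwidths, possibly random, and put $\varepsilon_N=\log N/(Nh_N)$. Then, almost surely,*

$$\|f_n-f_N^\circ-\beta_N\|=O(\varepsilon_N),\qquad \|f_n-f_N^\circ\|=O\big(\sqrt{\varepsilon_N\|f_N^\circ\|}+\varepsilon_N\big).\tag{2.7}$$

*If Silverman's condition $\varepsilon_N\to0$ holds and $f$ is a bounded density, then almost surely $\|f_n-f\|\to0$ if and only if $\|f_N^\circ-f\|\to0$.*

*Proof.* The first bound follows from Theorem 2.2 by summation by parts.

The process $\Gamma_N$ has at most $(N+1)^2$ distinct increments. By (2.6) and the Borel–Cantelli lemma, its increment over an interval of $F_N$-mass $p$ is $O(\sqrt{p\log N})$ a.s., uniformly over all intervals. Let $\omega_N$ be the largest $F_N$-mass of a closed interval of length $2h$. Summation by parts gives $\|\beta_N\|=O(\sqrt{\varepsilon_N\omega_N/h})$. Since $K$ is bounded away from zero on some interval, $\omega_N/h=O(\|f_N^\circ\|)$. This proves the second bound.

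If $\varepsilon_N\to0$ and either $\|f_n\|$ or $\|f_N^\circ\|$ is bounded, that bound shows that both are bounded. Then $\|f_n-f_N^\circ\|\to0$. $\square$

So any bandwidth restriction beyond Silverman's is already required by the complete dependent sample.

### 2.2. Integrated Square Error

Fix $0<b<b_F$ and let $ISE(\hat f)=\int_0^b(\hat f-f)^2dt$. The cost of truncation has an explicit form under ergodicity alone.

**Theorem 2.5.** *Suppose that Assumptions (2)–(4) hold and that $F$ has a bounded density $f$. Let $h_N$ be nonrandom, with $h_N\to0$ and $Nh_N/\log^2N\to\infty$. If*

$$\sigma^2=\int K^2(u)\,du\int_0^b\Big(\frac1G-1\Big)dF>0,$$

*then*

$$ISE(f_n)=\Big\{ISE(f_N^\circ)+\frac{\sigma^2}{Nh_N}\Big\}\{1+o_p(1)\}.\tag{2.8}$$

*Proof.* Condition on $\mathbf X$. Almost surely $\|F_N-F\|\to0$, and hence $\omega_N\to0$. We estimate the trace and the largest eigenvalue of the covariance of $\beta_N$ in $L^2[0,b]$.

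For $t\le b$, the function $\bar\psi_t$ vanishes beyond $b+h$, and $\bar F_N(b+h)$ stays away from zero. So $\|\bar\psi_t\|$ is at most a constant times the $F_N$-mass of $[t-h,t+h]$. This gives

$$\int_0^b\!\!\int\bar\psi_t^2\,d\rho_N\,dt=O(h\omega_N)=o(h).$$

By Fubini's theorem and the ergodic theorem, $\int_0^b\int\psi_t^2\,d\rho_N\,dt=h\{\sigma^2+o(1)\}$. By (2.6), the trace is therefore $\{\sigma^2+o(1)\}/(Nh)$.

If $\int_0^b\varphi^2dt=1$, then (2.6) and the Cauchy–Schwarz inequality give

$$\operatorname{Var}\int_0^b\varphi\beta_N\,dt\le\frac{\int K^2}{gNh}\int\!\!\int_0^b I(|t-x|\le h)\varphi(t)^2\,dt\,dF_N(x)\le\frac{\omega_N\int K^2}{gNh}.$$

Thus the largest eigenvalue is $o(1/(Nh))$. The variance of $\int_0^b\beta_N^2\,dt$ is at most twice the product of the trace and this eigenvalue. Hence

$$\int_0^b\beta_N^2\,dt=\frac{\sigma^2+o_p(1)}{Nh},\qquad \int_0^b(f_N^\circ-f)\beta_N\,dt=o_p(1)\sqrt{\frac{ISE(f_N^\circ)}{Nh}}.$$

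This proves (2.8) with $f_N^\circ+\beta_N$ in place of $f_n$. The remainder in (2.7) is $o((Nh)^{-1/2})$, which completes the proof. $\square$

## Appendix

We write "w.h.p." for "outside an event of conditional probability at most $Ce^{-L}$". Constants in $O(\cdot)$ terms are absolute. Each coupling is constructed as a joint law that does not depend on $L$. It is then realized on the original space through regular conditional distributions, using a fresh auxiliary variable.

If $Q$ is a sum of independent $[0,1]$-valued variables and has mean $q$, Bernstein's inequality gives

$$|Q-q|\le\sqrt{2qy}+y,\qquad\text{and hence}\qquad|\sqrt Q-\sqrt q|\le3\sqrt y,\tag{3.1}$$

with probability at least $1-2e^{-y}$.

Suppose that $Q(s)$ is a monotone family of such sums on an interval, with continuous mean $q(s)\le n$. Apply (3.1) to the limits at the two ends, and at one point for each integer value of $q$. This gives

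$$P\Big(\sup_s\big|\sqrt{Q(s)}-\sqrt{q(s)}\big|>3\sqrt y+1\Big)\le2(n+3)e^{-y}.\tag{3.2}$$

We use three published couplings.

**(P)** There are a unit Poisson process $\Pi$ and a Wiener process $B_0$ such that, for all $A\ge1$ and $y>0$,

$$P\Big(\sup_{a\le A}|\Pi(a)-a-B_0(a)|>C(\log A+y)\Big)\le Ce^{-y}.$$

This is a form of the KMT theorem; see Ethier and Kurtz (1986, Chap. 7, Sec. 5).

**(E)** The uniform empirical process $u_n$ can be coupled with a Brownian bridge $B^\circ$ so that, for all $y>0$ (Komlós et al., 1975),

$$P\big(\sqrt n\sup|u_n-B^\circ|>C(\log n+y)\big)\le Ce^{-y}.$$

**(S)** Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with $\lambda E|\zeta_i|^3e^{\lambda|\zeta_i|}\le E\zeta_i^2$ for some $\lambda>0$ and all $i$. They can be coupled with independent centered normal variables $\eta_i$ of the same variances so that (Sakhanenko, 1984)

$$E\exp\Big(c\lambda\max_k\Big|\sum_{i\le k}(\zeta_i-\eta_i)\Big|\Big)\le1+\lambda\Big(\sum_iE\zeta_i^2\Big)^{1/2}.$$

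We first compute the covariance of $Z_\Phi$. If the complement of a lower half-line has $\Phi$-mass $a>0$, then the half-line has $d(1/\bar\Phi)$-measure $1/a-1$. Interchanging the integrals in (2.1) therefore gives

$$Z_\Phi(t)=\int_0^1k\big(\bar\Phi(t),m_\Phi(v)\big)\frac{dW(v)}v,\qquad k(a,m)=\frac{a\wedge m-am}{\sqrt m},\tag{3.3}$$

with $k(a,0)=0$. If $G\ge g$ $\Phi$-a.e., the integrand vanishes for $v<g$.

**Lemma A.1.** *Let $\phi_t(x)=I(x\le t)-\Phi(t)$. For $s\le t$,*

$$\int\Big(\frac1G-1\Big)\phi_s\phi_t\,d\Phi+\operatorname{Cov}\big(Z_\Phi(s),Z_\Phi(t)\big)=\bar\Phi(s)\bar\Phi(t)V_\Phi(s).\tag{3.4}$$

*Proof.* Put $a=\bar\Phi(s)$, $a'=\bar\Phi(t)$ and $m=m_\Phi(v)$. We may assume that $a'>0$. The set $\{G>v\}$ is an upper half-line, so direct expansion gives

$$\int_{\{G\le v\}}\phi_s\phi_t\,d\Phi+k(a,m)k(a',m)=a'-aa'-a'\wedge m+\frac{(a\wedge m)(a'\wedge m)}m,$$

where the last term is zero if $m=0$. In both cases $m\le a$ and $m>a$, the right side equals

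$$aa'\Big(\frac1{a\vee m}-1\Big)=aa'\int_{(-\infty,s]}I(G\le v)\,d\frac1{\bar\Phi}.$$

Multiply by $v^{-2}$ and integrate over $(0,1)$, using $\int_0^1I(G\le v)v^{-2}dv=1/G-1$. $\square$

For the next lemma and the proof of Theorem 2.1, condition on $\mathcal X$ and relabel the observed pairs so that $X_1\le\dots\le X_n$. Put

$$g_j=G(X_j),\quad w_j=\frac1{g_j},\quad H_j=\sum_{l\ge j}w_l,\quad R_j=\sum_{l\ge j}I(T_l\le X_j),\quad r_j=g_jH_j.$$

Then $H_1=\nu$. By (1.3), $R_j$ is a sum of independent indicators with mean $r_j$.

**Lemma A.2.** *There is a Wiener process $W$ such that, for every $L\ge\log(3n)$, w.h.p.*

$$\max_{j\le n}\big|R_j-r_j+g_j\sqrt\nu\,M_{\widetilde F_n}(g_j)\big|\le CL.\tag{3.5}$$

*Proof.* By (1.3), we may write $T_l=G^{-1}(U_l)$ with independent $U_l$ uniform on $(0,g_l)$. Let individual $l$ enter at time $s_l=-\log g_l$ and die at time $-\log U_l$. The sojourn times are independent standard exponential variables.

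Let $J(s)$ count the entries up to time $s$, and let $Q(s)$ be the number alive at $s$. Its mean is

$$q(s)=e^{-s}\sum_{s_l\le s}w_l=J(s)-\int_0^sq(r)\,dr.$$

Almost surely $Q(s_j)-q(s_j)=R_j-r_j$. Indeed, an index $l<j$ with $g_l=g_j$ contributes one to both $Q(s_j)$ and $q(s_j)$.

*Construction.* Let $W_0$ be a Wiener process, and let $Y\ge0$ be the strong solution of

$$Y(s)=J(s)-\int_0^sY(r)\,dr-\int_0^s\sqrt{Y(r)}\,dW_0(r).\tag{3.6}$$

Between the jumps of $J$, this is Feller's branching diffusion. Put $A_Y(s)=\int_0^sY(r)\,dr$. By the Dambis–Dubins–Schwarz theorem, the stochastic integral equals $B_0(A_Y(s))$ for a Wiener process $B_0$ on an extension of the space.

Attach a Poisson process $\Pi$ to $B_0$ according to (P), and solve, jump by jump,

$$Q(s)=J(s)-\Pi(A_Q(s)),\qquad A_Q(s)=\int_0^sQ(r)\,dr.\tag{3.7}$$

The solution jumps down by one at rate $Q(s)$, so it has the law of the process $Q$ above. Assigning each death to a uniformly chosen living individual recovers $(U_1,\dots,U_n)$ with the correct joint law.

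*Comparison of $Q$ and $Y$.* Put $A=8(n+L)$, so that $\log A\le CL$. W.h.p. we have $\Pi(A)>n$ and, for all $a\le A$ and $a'\ge0$,

$$|\Pi(a)-a-B_0(a)|\le CL,\qquad |B_0(a)-B_0(a')|\le\tfrac12|a-a'|+CL.\tag{3.8}$$

The first bound is (P). The second follows by applying

$$P\Big(\sup_{r\ge0}\{|B_0(i+r)-B_0(i)|-r/2\}>y\Big)\le2e^{-y}$$

at all integers $0\le i\le A$.

Since $\Pi(A_Q(s))\le n$, we have $A_Q(s)\le A$ for all $s$. Let $\theta=A_Q-A_Y$. By (3.6)–(3.8), its right derivative satisfies

$$\theta'=Q-Y,\qquad |\theta'+\theta|\le\tfrac12|\theta|+C_0L,$$

for an absolute constant $C_0$. Thus $|\theta|$ decreases whenever it exceeds $2C_0L$. As $\theta(0)=0$, it follows that $|\theta|\le2C_0L$ at all times, and so

$$\sup_s|Q(s)-Y(s)|\le4C_0L.\tag{3.9}$$

*Comparison of $Y$ with a Gaussian process.* Between entries, $Q$ is nonincreasing. Apply (3.2) with $y=3L$ on each of the at most $n$ intervals between entries. Together with (3.9), this gives w.h.p.

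$$\sup_{s<s_1}\big|\sqrt{Y(s)}-\sqrt{q(s)}\big|\le C_1\sqrt L.\tag{3.10}$$

By (3.6),

$$Y(s)-q(s)=-\int_0^se^{-(s-r)}\sqrt{Y(r)}\,dW_0(r).$$

Let $\chi$ be $\sqrt Y-\sqrt q$ clipped to $[-C_1\sqrt L,C_1\sqrt L]$. This process is adapted to the filtration of $W_0$. The integral $\int_0^{s_j}e^{-(s_j-r)}\chi(r)\,dW_0(r)$ has quadratic variation at most $C_1^2L/2$. By the exponential martingale inequality, w.h.p. all $n$ of these integrals are $O(L)$. On the event (3.10) the clipping has no effect. Hence, w.h.p., for all $j$,

$$R_j-r_j=-g_j\int_0^{s_j}e^r\sqrt{q(r)}\,dW_0(r)+O(L).$$

Finally, $W(v)=\int_{-\log v}^\infty e^{-r/2}dW_0(r)$ is a Wiener process on $[0,1]$. Since $q(r)=e^{-r}\nu\,m_{\widetilde F_n}(e^{-r})$ for almost every $r$, the integral in the last display equals $\sqrt\nu M_{\widetilde F_n}(g_j)$. $\square$

**Proof of Theorem 2.1.** Take $W$ from Lemma A.2. Its conditional law given $\mathcal X$ is Wiener measure, so it is independent of $\mathcal X$. Write $M=M_{\widetilde F_n}$ and $Z=Z_{\widetilde F_n}$. Put

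$$\kappa=\frac1\nu\sum_jw_j^2=\nu\sum_jp_j^2,\qquad \Delta_j=\frac1{H_{j+1}}-\frac1{H_j}=\frac{w_j}{H_jH_{j+1}}\quad(j<n).$$

Let $i$ be the number of observed lifetimes not exceeding $t$. The error in (2.2) vanishes at $t$ if $i=0$ or $i=n$. Otherwise, also in the presence of ties,

$$1-\widehat F_n(t)=\widehat S_i:=\prod_{j\le i}\Big(1-\frac1{R_j}\Big),\qquad 1-\widetilde F_n(t)=\frac{H_{i+1}}\nu=\prod_{j\le i}\Big(1-\frac1{r_j}\Big),$$

and $Z(t)=H_{i+1}\sum_{j\le i}\Delta_jM(g_j)$.

Call $j$ *early* if $H_j\ge\nu/2$, and *late* otherwise. The $w_j$ are nonincreasing. For late $j$ we therefore have $\kappa\nu\ge w_j\sum_{l<j}w_l\ge w_j\nu/2$, that is, $w_j\le2\kappa$. Summing separately over early and late indices gives

$$\sum_{j\le i}w_j\Delta_j\le\frac{2\sum_jw_j^2}{\nu H_{i+1}}+\frac{2\kappa}{H_{i+1}}=\frac{4\kappa}{H_{i+1}}.\tag{3.11}$$

By Lemma A.1 and (3.11),

$$\operatorname{Var}\big(\sqrt\nu Z(t)\big)\le4\kappa H_{i+1}.\tag{3.12}$$

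Let $C_2$ be a large absolute constant, and take $c=1/C_2$ in the theorem. The restriction on $L$ then gives $\nu\ge C_2w_1L\ge C_2\kappa L$. Let $i_0\ge1$ be the last index with $H_{i_0}\ge C_2\kappa L$. Then

$$r_j\ge C_2L/2\qquad(j\le i_0),$$

because $r_j\ge\nu/(2w_1)$ for early $j$ and $r_j\ge H_j/(2\kappa)$ for late $j$. For large $C_2$, it follows that $r_j\ge4$ and $H_{j+1}\ge3H_j/4$ for these $j$. Moreover, by (3.1), w.h.p.

$$|R_j-r_j|\le C_3\sqrt{r_jL}\le r_j/2\qquad(j\le i_0),\tag{3.13}$$

where $C_3$ does not depend on $C_2$.

*The range $i\le i_0$.* Put $\ell(r)=\log(1-1/r)$ and

$$D_i=\log(\nu\widehat S_i/H_{i+1})=\sum_{j\le i}\{\ell(R_j)-\ell(r_j)\}.$$

We have $\ell'(r_j)=1/\{r_j(r_j-1)\}=w_j\Delta_j$, and $|\ell''(r)|\le Cr^{-3}$ for $r\ge2$. Taylor's formula and (3.13) give

$$\ell(R_j)-\ell(r_j)=w_j\Delta_j\{R_j-r_j+O(L)\}.\tag{3.14}$$

Combining this with (3.5) and (3.11), we obtain

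$$H_{i+1}D_i=-\sqrt\nu Z(t)+O(\kappa L).\tag{3.15}$$

To exponentiate, we need a bound on $D_i$. By (3.13) and (3.14),

$$|D_i|\le C\sqrt L\sum_{j\le i}\Delta_j\sqrt{w_jH_j}.$$

By the Cauchy–Schwarz inequality, the early indices contribute at most $C\nu^{-3/2}\sum_jw_j^{3/2}\le C\sqrt{\kappa/\nu}$ to the sum. The late indices contribute at most

$$C\sqrt\kappa\sum_{j\le i}\big(H_{j+1}^{-1/2}-H_j^{-1/2}\big)\le C\sqrt{\kappa/H_{i+1}}.$$

Hence $D_i^2\le C\kappa L/H_{i+1}$, which is at most one when $C_2$ is large. Therefore

$$\nu\{\widetilde F_n(t)-\widehat F_n(t)\}=H_{i+1}(e^{D_i}-1)=H_{i+1}D_i+O(\kappa L).$$

With (3.15), this is the required bound, since $\kappa/\nu=\sum p_j^2$.

*The range $i>i_0$.* Here $H_{i+1}\le H_{i_0+1}<C_2\kappa L$, and $\nu\widehat S_i\le\nu\widehat S_{i_0}\le eH_{i_0+1}$. By (3.12) and a union bound over at most $n$ Gaussian variables, w.h.p. $\sqrt\nu|Z(t)|\le C\kappa L$ throughout this range. This proves (2.2).

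For the last assertion, note that $\sum p_j^2\le\max p_j$, so only the case $L\max p_j>c$ remains. In that case $\|\widehat F_n-\widetilde F_n\|\le1\le CL\max p_j$. By (3.12), w.h.p. $\nu^{-1/2}\|Z\|\le C(L\max p_j)^{1/2}=O(L\max p_j)$. $\square$

The next lemma changes the centering and the covariance in Theorem 2.1.

**Lemma A.3.** *Suppose that Assumption (2) holds. Let the d.f. $\Psi$ and the number $\mu>0$ be $\mathcal X$-measurable, with $G\ge g$ $\Psi$-a.e. Let $b$ be as in Theorem 2.3, and put*

$$d=\sup_{t\le b}\Big|\sqrt{\nu(1-\widetilde F_n(t))}-\sqrt{\mu\bar\Psi(t)}\Big|,\qquad \mathcal E(t)=\sum_{i=1}^n\frac{I(X_i\le t)-\Psi(t)}{G(X_i)}.$$

*If $L\ge\log(3\max\{1,n,\mu g\})$, then w.h.p. given $\mathcal X$,*

$$\sup_{t\le b}\big|\mu\{\widehat F_n(t)-\Psi(t)\}-\mathcal E(t)-\sqrt\mu Z_\Psi(t)\big|\le C(L/g+d^2).\tag{3.16}$$

*Proof.* Suppose first that $n\ge1$. The kernel in (3.3) satisfies

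$$\sqrt\nu\,k(a,m)=k_0(\sqrt{\nu a},\sqrt{\nu m},\sqrt\nu),\qquad k_0(x,y,z)=\min(x^2/y,y)-x^2y/z^2.$$

On the convex cone $0\le x,y\le z$, the function $k_0$ is continuous and piecewise smooth with bounded partial derivatives. It is therefore Lipschitz with an absolute constant.

For $v<1$, the half-line $\{G>v\}$ begins at or before $b$. Hence, for $t\le b$, each argument of $k_0$ changes by at most $d$ when $(\nu,\widetilde F_n)$ is replaced by $(\mu,\Psi)$. Since $\int_g^1v^{-2}dv\le1/g$, the Gaussian process $\mathcal D=\sqrt\nu Z_{\widetilde F_n}-\sqrt\mu Z_\Psi$ satisfies

$$\operatorname{Var}\mathcal D(t)\le Cd^2/g,\qquad \operatorname{Var}\{\mathcal D(t)-\mathcal D(s)\}\le C\{\tau(t)-\tau(s)\}^2/g\qquad(s,t\le b).$$

Here $\tau=\{\nu(1-\widetilde F_n)\}^{1/2}+(\mu\bar\Psi)^{1/2}$ is monotone, with values in $[0,2\sqrt\mu+d]$. So the $\epsilon$-covering numbers of $\mathcal D$ are at most $1+C(\sqrt\mu+d)/(\epsilon\sqrt g)$.

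Apply Dudley's entropy bound and the Gaussian concentration inequality (Ledoux and Talagrand, 1991), bounding the standard deviations by $C(d+g^{-1/2})/\sqrt g$. They give w.h.p.

$$\sup_{t\le b}|\mathcal D(t)|\le\frac{C(d+g^{-1/2})}{\sqrt g}\Big\{\sqrt{\log(3+\mu g)}+\sqrt L\Big\}=O(d^2+L/g).$$

The same two inequalities give $\|Z_{\widetilde F_n}\|+\|Z_\Psi\|\le C\sqrt{L/g}$ w.h.p.

Since $\nu\max p_i\le1/g$ and $\mathcal E=\nu(\widetilde F_n-\Psi)$, the last assertion of Theorem 2.1 now yields (3.16) with $\nu(\widehat F_n-\Psi)$ in place of $\mu(\widehat F_n-\Psi)$. It remains to bound

$$|\nu-\mu|\sup_{t\le b}|\widehat F_n(t)-\Psi(t)|.\tag{3.17}$$

We have $|\nu-\mu|\le d(2\sqrt\mu+d)$. If $d\ge\sqrt\mu/2$, then (3.17) is at most $5d^2$. Otherwise $\mu/4\le\nu\le9\mu/4$ and $|\nu-\mu|\le3d\sqrt\mu$, while on $(-\infty,b]$

$$|\widetilde F_n-\Psi|\le\frac{Cd}{\sqrt\mu},\qquad|\widehat F_n-\widetilde F_n|\le C\Big(\sqrt{\frac L{g\mu}}+\frac L{g\mu}\Big).$$

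So (3.17) is again $O(d^2+L/g)$.

If $n=0$, then $\nu=0$, $\mathcal E=0$ and $d^2=\mu$, and (3.16) follows from the bound on $\|Z_\Psi\|$. $\square$

**Proof of Theorem 2.2.** Condition on $\mathbf X$ and arrange the $N$ lifetimes in increasing order. Apply Lemma A.3 with $\Psi=F_N$, $\mu=N$ and $b=\infty$.

The variable $g\sum_i\xi_iI(\mathbf X_i>t)/G(\mathbf X_i)$ is a sum of independent $[0,1]$-valued variables with mean $gN\bar F_N(t)$. By (3.1) at no more than $N$ values of $t$, w.h.p. $d^2\le CL/g$.

Next,

$$\mathcal E(t)=\sum_{i=1}^N\zeta_i\{I(\mathbf X_i\le t)-F_N(t)\},\qquad\zeta_i=\frac{\xi_i}{G(\mathbf X_i)}-1.$$

The $\zeta_i$ are independent and centered, with $|\zeta_i|\le1/g$ and variance $1/G(\mathbf X_i)-1$. Thus (S) applies with $\lambda=g/2$. The admissible joint laws form a nonempty compact set with closed graph in the parameters $G(\mathbf X_i)$, so the coupling can be chosen measurably. Let $\mathcal E'$ be $\mathcal E$ with $\eta_i$ in place of $\zeta_i$. Then w.h.p. $\|\mathcal E-\mathcal E'\|\le CL/g$, and so

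$$\big\|N(\widehat F_n-F_N)-\mathcal E'-\sqrt NZ_{F_N}\big\|\le CL/g.$$

The $\eta_i$ are generated from $\mathcal X$ and a fresh auxiliary variable, so $W$ is independent of $(\mathbf X,\eta)$. Given $\mathbf X$, the process $N^{-1/2}\mathcal E'+Z_{F_N}$ is therefore centered Gaussian. By Lemma A.1, its covariance is $\bar F_N(s)\bar F_N(t)V_{F_N}(s\wedge t)$. It can thus be written as $\bar F_NB(V_{F_N})$, where $B$ is a Wiener process conditionally on $\mathbf X$, and hence independent of $\mathbf X$.

This proves (2.3). The almost sure statement follows on taking $L=3\log N$. $\square$

**Proof of Theorem 2.3.** The proofs of Theorem 2.1 and Lemma A.3 use only the conditional law (1.3), so they apply when $n$ is prescribed. Take $\Psi=F$ and $\mu=n/\gamma$. Then $\mu g\le n$ and $d=d_n$. Since $\int(\phi_t/G)\,dF^*=0$, we have $\mathcal E(t)=\sqrt n\int(\phi_t/G)\,d\alpha_n^*$. Multiply (3.16) by $\gamma/\sqrt n$. $\square$

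**Proof of Corollary 2.2.** The observed lifetimes are i.i.d. with d.f. $F^*$. Take $b=\infty$ in Theorem 2.3. Applying (3.2) to $g\sum_iI(X_i>t)/G(X_i)$ shows that w.h.p. $d_n^2\le CL/g$.

By (E) and Remark 2.2, we may replace $\alpha_n^*$ in (2.4) by $B^\circ(F^*)$, at a cost of $CL/(g\sqrt n)$ w.h.p. The bridge is generated from the observed lifetimes and a fresh auxiliary variable, so it is independent of $W$. By Lemma A.1, the resulting Gaussian process has covariance, for $s\le t$,

$$\gamma\int\frac{\phi_s\phi_t}G\,dF+\gamma\operatorname{Cov}(Z_F(s),Z_F(t))=\gamma\bar F(s)\bar F(t)\Big\{V_F(s)+\frac1{\bar F(s)}-1\Big\}.$$

The expression in braces equals $\int_{-\infty}^sdF/(G\bar F^2)$. Hence the process has the form given in (2.5). $\square$

**Proof of Proposition 2.1.** We use short increments, in the manner of Erdős and Rényi (1970). For (a), put

$$S^\dagger=\bar F_N\{1-N^{-1/2}B(V_{F_N})\}.$$

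Divide the smallest $\lfloor\delta N\rfloor$ lifetimes into consecutive blocks of size $j_N=\lceil(\delta/64)\log N\rceil$, discarding any remainder. On this range $\bar F_N\ge1/2$ and $V_{F_N}\le1/g$. Across each block, $\bar F_N$ falls by $j_N/N$ and $V_{F_N}$ rises by at least $\delta j_N/N$.

For large $N$ there are more than $N^{0.9}$ blocks, and a standard normal variable lies below $-\sqrt{\log N}$ with probability at least $N^{-0.6}$. The increments of $B$ are independent. So, with probability tending to one, $B(V_{F_N})$ falls by at least $(\delta j_N\log N/N)^{1/2}$ across some block, while $|B|\le\sqrt N$ on $[0,1/g]$. Across that block, $S^\dagger$ increases by at least

$$\frac{\sqrt{\delta j_N\log N}}{2N}-\frac{2j_N}N\ge\frac{(\delta/32)\log N-2}N.$$

The function $1-\widehat F_n$ is nonincreasing, so its uniform distance from $S^\dagger$ is at least half of this amount. This proves (a).

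For (b), use consecutive intervals of $F$-mass $j_n/n$ to the left of the median, with $j_n=\lceil(\gamma/64)\log n\rceil$. The argument of $B$ in (2.5) rises by at least $\gamma j_n/n$ across each interval and does not exceed $1/g$. The same computation applies with $\gamma$ in place of $\delta$. $\square$
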